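# The Limits of Buyer Preselection: Envy-Free Item Prices Lose a √m Factor Even for Identical Submodular Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much welfare item prices can secure when the seller may exclude buyers and withhold items, but every admitted buyer must receive a bundle that exactly maximizes her utility. With at most $n$ buyers and $m$ items in unit supply, the worst-case loss against the optimal social welfare is $\Theta(\min\{n,\sqrt m\})$. It is $(1-o(1))n$ when $n=o(\sqrt m)$. The lower bound is unconditional, and it holds when all buyers share one monotone submodular valuation. In the worst case, therefore, such buyers are as difficult as arbitrary ones, and no preselection does asymptotically better than admitting a single buyer.

For submodular buyers with value and demand oracles, we also show that the best preselection is NP-hard to approximate within $n^{1-\varepsilon}$ or $m^{1/2-\varepsilon}$, and within $n-\varepsilon$ for each fixed $n\ge2$. The last bound also holds without preselection, which proves a conjecture of Bilò, Flammini, Monaco and Moscardelli for market envy-freeness.

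Finally, we analyze two remedies. With $B$ copies of each item, the welfare loss is $\Theta(m^{1/(B+1)})$ for fixed $B$, and it is bounded exactly when $B=\Omega(\log m)$. With unit supply and a limit on the number of items per customer, it is $\Theta(m^{1/3})$ for subadditive buyers.

## 1. Introduction

Item prices resolve a market when every buyer can take a favorite bundle and no item is claimed twice. Such an outcome is called *market envy-free*. For gross substitutes valuations, some market envy-free outcome maximizes the social welfare (Kelso & Crawford, 1982). Beyond this class, a single customer can prevent almost all trade, as in the following variant of an example of Feldman, Gravin, and Lucier (2016).

**Example 1.** There are $m\ge3$ items. Buyer 1 values every nonempty bundle at $3/2$, and buyer 2 values a nonempty bundle $S$ at $\max\{2,|S|\}$. If buyer 2 demands three or more items, then some item costs less than 1, since otherwise she would prefer a singleton. She must then take all items costing less than 1, while buyer 1 insists on one of them. So no market envy-free outcome has welfare above $7/2$. Once buyer 1 is excluded, zero prices give welfare $m$.

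Bilò, Flammini, Monaco, and Moscardelli (2022) introduced *buyer preselection* to deal with such obstructions. The seller first chooses whom to admit, and only the admitted buyers have to be envy-free. Their motivating question is how much the seller gains from this freedom. For general markets they give an $n$-approximation of the welfare that admits just one buyer, together with a nearly matching hardness result for single-minded buyers.

Single-minded buyers have extreme complementarities, and their welfare is hard to approximate even without any fairness requirement. For submodular buyers, in contrast, welfare can be approximated within a constant factor (Vondrák, 2008). The classical bad examples for item prices without complements have only two buyers (Feldman et al., 2015, 2016), so preselection recovers at least half of their optimum. One might thus hope that preselection always restores a constant fraction of the welfare in submodular markets. We show that it does not, and we determine the order of what it does restore.

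### 1.1 Our Contribution

The *loss* of a market is the ratio between its optimal welfare and the best welfare of a market envy-free outcome after preselection. Table 1 summarizes our bounds.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Unit supply, at most $n$ buyers | $\Omega(\min\{n,\sqrt m\})$, identical submodular buyers (Theorem 7) | $\min\{n,\sqrt{18m}\}$, arbitrary buyers (Corollary 9) |
| $B$ copies, $\lambda=m^{1/(B+1)}$ | $\Omega(\lambda/\min\{B,\log^2(2\lambda)\})$, submodular buyers (Theorem 12) | $12\lambda$, arbitrary buyers (Theorem 13) |
| Unit supply, purchase limit | $\Omega(m^{1/3})$, identical coverage buyers (Theorem 14) | $3\lceil m^{1/3}\rceil$, subadditive buyers (Theorem 15) |

*Table 1: Worst-case loss of welfare under buyer preselection.*

Our main result is the lower bound in the first row. It rests on a monotone submodular valuation with the following property.

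> At every price vector, any family of pairwise disjoint demanded bundles contains at most two bundles with more than one item, and at most one bundle with $4\lceil\sqrt m\rceil$ or more items.

This valuation is within an additive $2/m$ of the gross substitutes valuation $\min\{|S|,k\}$, where $k=\lfloor m/n\rfloor$. It yields a market in which no deletion of buyers and items leaves a Walrasian equilibrium with more than an $O(1/\sqrt m)$ fraction of the original welfare. The matching $O(\sqrt m)$ upper bound is achieved in polynomial time with value and demand queries, and the seller collects it as revenue (Theorem 8).

The construction can also conceal a good outcome. For submodular buyers and for both welfare and revenue, the preselection problem is NP-hard to approximate within $n^{1-\varepsilon}$ or $m^{1/2-\varepsilon}$, and within $n-\varepsilon$ for each fixed $n\ge2$ (Theorem 11).

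#### 1.1.1 Comparison with Previous Results

The closest work is by Feldman et al. (2015), who prove an $\Omega(\sqrt m)$ loss *without* preselection for two submodular buyers. They split the items into $\sqrt m$ buckets, make one buyer favor a whole bucket and the other favor one item from each bucket, and hide these preferences in a small perturbation of a concave function. We borrow both the buckets and the perturbation idea.

Preselection raises two further difficulties. First, the conflict must survive every choice of buyers, so it cannot depend on two opposing roles. Second, the seller must be prevented from serving many buyers with bundles too small to trigger the conflict. Lemmas 3 and 4 overcome the first difficulty, and Lemma 6 overcomes the second. Feldman et al. also ask how efficiency depends on the number of copies of each item. Section 5 addresses this under preselection, and its lower bound applies to their model as well.

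Bilò et al. (2022) prove $n^{1-\varepsilon}$-hardness for single-minded buyers. They conjecture that pricing with a fixed number $n$ of buyers, without preselection, cannot be approximated within a factor below $n$, and they prove this for $n=2$ using complementarities. We obtain both statements, under market envy-freeness, for submodular buyers. Our reductions start from their gadgets. The new step is the passage to submodular valuations in Lemma 10.

### 1.2 Related Work

Market envy-free pricing was first studied algorithmically by Guruswami et al. (2005), whose use of reserve prices we follow in Theorem 8. Chen and Rudra (2008) require envy-freeness for the winners and maximize the number of satisfied buyers. Nyman, Su, and Zerbib (2020) satisfy a subset of players in cake division with several pieces each. A seller who may package items into bundles can always secure half of the optimal welfare (Feldman et al., 2016), so our results separate bundling from preselection by a polynomial factor.

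Our upper bounds adapt established tools. Prices come from the dual of the configuration linear program, as in Bikhchandani and Mamer (1997), Cheung and Swamy (2008), and Elbassioni, Fouz, and Swamy (2010). The last two papers give $O(\sqrt m)$ revenue guarantees in unit supply, respectively for single-minded buyers and without exact envy-freeness. The rounding arguments are of the kind used for set packing (Raghavan & Thompson, 1987; Lehmann, O'Callaghan, & Shoham, 2002), where the exponent $1/(B+1)$ is familiar (Briest, Krysta, & Vöcking, 2011). The two-level thin sets of Section 3.1 are the subsets of the grid quorums of Cheung, Ammar, and Ahamad (1992).

## 2. Model and Definitions

### 2.1 Markets

A *market* consists of $n$ buyers and a set $M=\{1,\dots,m\}$ of items. Buyer $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$.

A valuation $v$ is *submodular* if it is monotone and the marginal value $v(S\cup\{j\})-v(S)$ does not increase as $S\not\ni j$ grows. It is *subadditive* if it is monotone and $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is a (weighted) *coverage* valuation if it is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap T\ne\emptyset]$. Coverage valuations are submodular, and submodular valuations are subadditive.

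### 2.2 Stable Outcomes

A price vector is $\mathbf p\in[0,\infty]^M$, and $p(S)=\sum_{j\in S}p_j$. Buyer $i$ *demands* $X$ if $X$ maximizes her utility $v_i(S)-p(S)$ over all $S\subseteq M$.

**Definition 1.** *A* **preselected outcome** *consists of a set of admitted buyers, a price vector, and a demanded bundle $X_i$ for each admitted buyer $i$, these bundles being pairwise disjoint. Its welfare is $\sum_i v_i(X_i)$ and its revenue is $\sum_i p(X_i)$.*

Revenue never exceeds welfare. The *buyer preselection problem* asks for a preselected outcome maximizing one of these two objectives. The *pricing problem* asks for the same with all buyers admitted.

### 2.3 Oracles

Algorithms access rational valuations through *value queries*, which return $v_i(S)$, and *demand queries*, which return a demanded bundle at given prices. In our hardness results, both are answered in polynomial time from the description of the instance.

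### 2.4 The Loss of Preselection

**Definition 2.** *Let $\mathsf{OPT}$ be the maximum welfare of an allocation, and let $\mathsf{PRE}$ be the maximum welfare of a preselected outcome. The* **loss** *of a market with $\mathsf{OPT}>0$ is $\mathsf{OPT}/\mathsf{PRE}$.*

A Walrasian equilibrium is a market envy-free outcome in which unsold items are free. Since an infinite price is the same as deleting an item, $\mathsf{PRE}$ is also the largest welfare of a Walrasian equilibrium in any submarket obtained by deleting buyers and items.

## 3. Results for Markets with Unit Supply

We first find a family of small sets whose heaviest members intersect under every weighting with a positive entry. We then force large demanded bundles to contain such members, and finally rule out bundles of intermediate size.

### 3.1 Thin Sets

Place the items at distinct leaves of a complete $q$-ary tree whose root has level 0 and whose leaves have level $H$. An item is *under* a node if it lies in that node's subtree.

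For $L\subseteq\{1,\dots,H\}$, an *$L$-marking* marks one child of every node of level $h-1$, for each $h\in L$. A set of items is *$L$-thin* if, for some $L$-marking, each of its items is under a marked node. Such a set has at most $|L|q^{H-1}$ items.

Given weights $y_j\in\mathbb R\cup\{-\infty\}$, call an item *positive* if $y_j>0$, and call a node *live* if some positive item is under it.

**Lemma 3.** *Fix the weights.*

*(a) Let $Q$ be an $L$-thin set of maximum weight and let $h\in L$. Every live node of level $h-1$ has a live child such that $Q$ contains all positive items under that child.*

*(b) Suppose that some item is positive. For $i=1,\dots,d$, let $Q_i$ be an $L_i$-thin set of maximum weight. If there are distinct levels $h_i\in L_i$, then $Q_1\cap\dots\cap Q_d\neq\emptyset$.*

*Proof.* (a) Fix a marking for $Q$. By optimality, $Q$ contains every positive item under a marked node. If the marked child of the given node is live, we are done. Otherwise, move that mark to a live child. The positive items under marked nodes now form an $L$-thin set that includes all positive items of $Q$. By optimality it includes no other item, so the newly marked child is as required.

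(b) Walk down from the root through live nodes. On entering level $h_i$, choose the child given by (a) for $Q_i$. The walk ends at a positive item that belongs to every $Q_i$. ∎

When $H=2$, the items under a node of level 1 form a *row*, and we write *thin* for $\{1,2\}$-thin. Thus a set is thin if it has two or more items in at most one row, and a thin set has at most $2q$ items. By Lemma 3, a thin set of maximum weight contains a positive item of every row that has one. Moreover, if some item is positive, any two such sets intersect.

### 3.2 Scores Hidden in Large Bundles

A *score system of order $\ell$* is a family $\mathcal Q\ni\emptyset$ of sets of at most $\ell/2$ items, with scores $a(Q)\in[0,2m]$ and $a(\emptyset)=0$. It defines the monotone function
$$z(S)=\max\{a(Q):Q\in\mathcal Q,\ Q\subseteq S\}.$$

Fix $\delta>0$ and prices that are not all infinite. Let $\theta$ be the lowest price and let $Z$ be the set of items of price $\theta$. The *net score* of $Q\in\mathcal Q$ is
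$$\sigma(Q)=a(Q)-\frac1\delta\sum_{j\in Q}(p_j-\theta).$$
An *anchor* is a member of $\mathcal Q$ of maximum net score. When $a(Q)=|Q|$, the net score is the weight of $Q$ under
$$y_j=1-(p_j-\theta)/\delta. \tag{1}$$
Every item of $Z$ is positive for these weights.

Call $X$ *size-optimal* if $|X|\ge\ell$, $p(X)<\infty$, and $X$ maximizes $\delta z(S)-p(S)$ among the sets of $|X|$ items.

**Lemma 4.** *Let $X$ be size-optimal.*

*(a) If $Z\not\subseteq X$, then $|X\cap Z|\ge|X|-\ell/2\ge\ell/2$.*

*(b) If $|Z\setminus X|\ge\ell/2$, then $X$ contains an anchor.*

*(c) Let $X'$ be disjoint from $X$ and size-optimal for a possibly different score system of order $\ell$. Then $|Z|\ge\ell$, and each of $X,X'$ contains an anchor of its own system.*

*Proof.* Choose $Q_X\in\mathcal Q$ with $Q_X\subseteq X$ and $a(Q_X)=z(X)$.

(a) Exchanging an item of $X\setminus Q_X$ for an item of $Z\setminus X$ preserves the size and does not decrease $z$. Hence it cannot lower the price, and so $X\setminus Q_X\subseteq Z$.

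(b) By (a), $|Z|\ge|X|$. Any $Q\in\mathcal Q$ can therefore be padded with items of $Z$ to a set $S$ of size $|X|$. This gives
$$\delta\sigma(Q)-\theta|X|\le\delta z(S)-p(S)\le\delta z(X)-p(X)=\delta\sigma(Q_X)-\theta|X|.$$
Thus $Q_X$ is an anchor.

(c) One of the two sets, say $X$, does not contain all of $Z$. By (a), $|X\cap Z|\ge\ell/2$. Then $X'$ does not contain all of $Z$ either, so $|X'\cap Z|\ge\ell/2$. Hence $|Z|\ge\ell$, and (b) applies to both sets. ∎

### 3.3 Markets with Identical Submodular Buyers

Fix integers $m\ge4$ and $2\le\ell\le k\le m$. Let $\max S$ denote the largest item of $S$, with $\max\emptyset=0$. Given a score system of order $\ell$, define
$$v(S)=\min\{|S|,k\}+m^{-3}f(S)+m^{-6}g(S), \tag{2}$$
where
$$f(S)=\ell m-\max\{\ell-|S|,0\}\,(m-\max S),\qquad g(S)=m|S|(2m-|S|)+z(S).$$

Call a bundle *large* if it has at least $\ell$ items, and *medium* if it has between 2 and $\ell-1$ items. The function $f$ is constant on large bundles. Hence every large demanded bundle is size-optimal, with $\delta=m^{-6}$.

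**Lemma 5.** *The valuation (2) is submodular, and $0\le v(S)-\min\{|S|,k\}\le2/m$ for all $S$.*

*Proof.* For $t\in M$, let $b^t_j=1$ if $j<t$ and $b^t_j=\ell$ otherwise. Exactly $m-\max S$ values of $t$ exceed $\max S$, so
$$f(S)=\sum_{t=1}^m\min\Big\{\ell,\sum_{j\in S}b^t_j\Big\}.$$
Each summand is submodular, and hence so is $f$.

The marginals of $z$ lie in $[0,2m]$. So the marginals of $g$ at a set of size $s\le m-1$ lie in the interval
$$[\,m(2m-2s-1),\ m(2m-2s+1)\,]\subseteq(0,m^3). \tag{3}$$
The upper endpoint for $s+1$ equals the lower endpoint for $s$. Hence $g$ is submodular, and so is $v$. The error bound follows from $0\le f\le m^2$ and $0\le g\le m^3+2m$. ∎

The next lemma explains the role of $f$.

**Lemma 6.** *Let $X$ and $X'$ be medium bundles demanded at the same prices under two valuations of the form (2), with the same $\ell$ and $k$. If $\max X>\max X'$, then $X'$ contains every item of $X$ other than $\max X$.*

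*Proof.* Suppose that $j\in X\setminus X'$ and $j\ne\max X$. Move $j$ from $X$ to $X'$. The total price is unchanged. So is the total of the first terms of (2), because all four bundles have at most $\ell\le k$ items.

The value of $f$ falls by exactly $m-\max X$ on the first bundle and rises by at least $m-\max X'$ on the second. Its total therefore rises by at least 1. By (3), the total of $g$ falls by less than $m^3$. So the sum of the two utilities strictly increases, which is impossible since both bundles were demanded. ∎

In particular, two medium demanded bundles are never disjoint. We can now prove the main theorem.

**Theorem 7.** *Let $q=\lceil\sqrt m\rceil$, let $1\le n\le m/(4q)$, and let $k=\lfloor m/n\rfloor$. There is a market with $m$ items and $n$ buyers sharing one submodular valuation such that*
$$\mathsf{OPT}\ge nk\qquad\text{and}\qquad\mathsf{PRE}\le k+5q.$$
*Its loss is at least $n/(1+20n/\sqrt m)$.*

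*Proof.* Arrange the items in $q$ rows of at most $q$ items, and set $\ell=4q\le k$. Take the thin sets, with scores $a(Q)=|Q|$, as the score system. Give every buyer the valuation (2). Assigning $k$ items to each buyer shows that $\mathsf{OPT}\ge nk$.

Consider any preselected outcome. If it had two large bundles, then by Lemma 4(c) each would contain a thin set of maximum weight under (1). These sets intersect by Lemma 3(b), a contradiction. So at most one bundle is large. By Lemma 6, at most one is medium. Every other bundle has at most one item.

By Lemma 5 and $n\le q/4$, the welfare is at most
$$k+(\ell-1)+n+2n/m\le k+5q.$$
The bound on the loss follows from $q\le2\sqrt m$ and $k\ge m/(2n)$. ∎

### 3.4 Markets with Arbitrary Valuations

For a reserve price $r\ge0$ and a capacity $c>0$, consider the following linear program. It has a variable $x_{i,S}\ge0$ for each buyer $i$ and each nonempty bundle $S$.
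$$\max\sum_{i,S}x_{i,S}\big(v_i(S)-r|S|\big)\quad\text{subject to}\quad\sum_Sx_{i,S}\le1\ \ \forall i,\qquad\sum_i\sum_{S\ni j}x_{i,S}\le c\ \ \forall j. \tag{4}$$
Its dual has variables $u_i,\pi_j\ge0$ and constraints $u_i\ge v_i(S)-\sum_{j\in S}(r+\pi_j)$.

Take optimal primal and dual solutions and set $p_j=r+\pi_j$. By complementary slackness, buyer $i$ demands $S$ at these prices whenever $x_{i,S}>0$. So every feasible allocation chosen from the support of $x$ is a preselected outcome. The dual solution and a primal solution of polynomial support can be computed in polynomial time with value and demand queries (Nisan & Segal, 2006; Blumrosen & Nisan, 2009).

**Theorem 8.** *For arbitrary valuations, a preselected outcome of revenue at least $\mathsf{OPT}/\sqrt{18m}$ can be computed in polynomial time with value and demand queries.*

*Proof.* Let $V=\max_{i,S}v_i(S)$, which is found by querying at zero prices, and assume $V>0$. Let $r_h=V2^{-h}$ for $h=0,\dots,\lceil\log_2(3m)\rceil$.

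For each $r=r_h$, solve (4) with $c=1$. Let $F(r)$ be its value, and let $\Lambda(r)=\sum x_{i,S}|S|$. Scan the support by nonincreasing $|S|$, and accept $(i,S)$ if it shares neither a buyer nor an item with an accepted pair. Over all $h$, return the outcome of highest revenue, and call this revenue $\rho$.

Suppose that $t$ items are sold for reserve $r$. Every pair in the support has at most $t$ items, and it involves one of the $t$ sold items or one of the at most $t$ served buyers. So the support has total mass at most $2t$, and $\Lambda(r)\le2t^2$. Since $\rho\ge rt$, we get $\Lambda(r)\le2\rho^2/r^2$.

The solution for $r_h$ is feasible for $r_{h-1}=2r_h$, so
$$F(r_h)-F(r_{h-1})\le r_h\Lambda(r_h)\le2\rho^2/r_h.$$
As $F(r_0)=0$, summing gives $F(r_h)\le4\rho^2/r_h$. Therefore, for every $h$,
$$\mathsf{OPT}\le mr_h+F(r_h)\le mr_h+4\rho^2/r_h.$$
Since $V\le\mathsf{OPT}\le mV$, some $h$ satisfies $\mathsf{OPT}/3\le mr_h\le2\,\mathsf{OPT}/3$. For this $h$,
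$$4\rho^2\ge r_h(\mathsf{OPT}-mr_h)\ge\frac{2\,\mathsf{OPT}^2}{9m}. \qquad ∎$$

Admitting only the best buyer at zero prices gives welfare $V\ge\mathsf{OPT}/n$ (Bilò et al., 2022). Combining both upper bounds with Theorem 7, applied to $\min\{n,\lfloor m/(4q)\rfloor\}$ buyers, gives the following.

**Corollary 9.** *Every market has loss at most $\min\{n,\sqrt{18m}\}$. Over markets with at most $n$ buyers and $m$ items, the worst-case loss is $\Theta(\min\{n,\sqrt m\})$, and it is $(1-o(1))n$ when $n=o(\sqrt m)$. This remains true when all buyers share one submodular valuation.*

## 4. Computational Results for Submodular Buyers

A *packing instance* has a ground set $U$ and $n$ buyers. Each buyer has a collection of pairwise disjoint *groups* contained in $U$. Each group has a nonempty explicit list of subsets, called its *options*. A *core* of a buyer is a union of one option from each of her groups. Let $\alpha\ge1$ be the largest number of buyers that have pairwise disjoint cores.

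**Lemma 10.** *Let $q\ge4n$ be a multiple of $n$ such that $|U|\le q^2/2$ and every core has at most $q$ elements. Set $m=q^2$ and $k=m/n$. There is a market with $n$ submodular buyers and $m$ items such that:*

*(a) some preselected outcome admits $\alpha$ buyers and has revenue $\alpha k$;*

*(b) $\mathsf{PRE}\le(\alpha+1)k+5q$, and $\mathsf{PRE}\le\alpha k+5q$ if $|U|\le q$;*

*(c) value and demand queries take time polynomial in $q$ and in the sizes of the instance and the query.*

*Proof.* Arrange the items in $q$ rows of length $q$, and embed $U$ in the first $\lceil|U|/q\rceil$ rows. Call the remaining rows *outer*. There are at least $n$ of them. Set $\ell=4q\le k$.

A set is *special* for buyer $i$ if it has the form $C\cup P$, where $C$ is a core of $i$ and $P$ is a subset of one outer row. The score system of buyer $i$ consists of her special sets, with scores $m+|P|$, and all other thin sets $Q$, with scores $|Q|$. It has order $\ell$. Her valuation is given by (2).

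(a) Take $\alpha$ buyers with disjoint cores. Give each her core and a different full outer row, and pad the bundles disjointly to size $k$. Price every item at 1. By Lemma 5, bundles of more than $k$ items have negative utility. Among bundles of at most $k$ items, the price cancels the first term of (2), and the assigned bundle maximizes both $f$ and $g$. So it is demanded.

(b) By Lemma 6, at most one bundle is medium. As in Theorem 7, an outcome with $t$ large bundles has welfare at most $tk+5q$. We may assume $t\ge2$. By Lemma 4(c), $|Z|\ge4q$ and we can fix an anchor in each large bundle.

An anchor that is not special is a thin set of maximum weight under (1), because every thin set $Q$ has score at least $|Q|$. By Lemma 3(b), at most one anchor is of this kind. Special anchors contain cores, so there are at most $\alpha$ of them. Hence $t\le\alpha+1$.

Now let $|U|\le q$. Then $Z$ meets an outer row, so some outer row has a positive item. If $C\cup P$ is a special anchor, then $P$ has maximum weight among all subsets of single outer rows. Thus the row of $P$ has a positive item, and $P$ contains all its positive items. By Lemma 3(a), every thin set of maximum weight meets $P$. So the two kinds of anchors cannot both occur, and $t\le\alpha$.

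(c) The value $z(S)$ is the maximum, over rows $R$, of two expressions:

- $|S\cap R|$ plus the number of other rows met by $S$;
- $m+|S\cap R|$, allowed only if $R$ is outer and $S$ contains an option of every group.

This answers value queries.

For a demand query, enumerate $|S|$, the item $\max S$, the row $R$, and the expression used. What remains of the utility is a sum over disjoint blocks of items. For the first expression the blocks are the rows. For the second they are the groups, the row $R$, and the set of all other items.

A feasible choice in a block contributes through its size and its price only. For each size, the cheapest feasible choice consistent with the prescribed $\max S$ is found by sorting, after trying each option if the block is a group. Dynamic programming over the blocks then finds the best choice of total size $|S|$. Return the best bundle found, or the empty bundle if it is better. ∎

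**Theorem 11.** *Assume $\mathsf P\ne\mathsf{NP}$ and let $\varepsilon>0$. For submodular buyers with polynomial-time value and demand oracles, and for either welfare or revenue, the following hold.*

*(a) For every fixed $n\ge2$, neither the buyer preselection problem nor the pricing problem has a polynomial-time $(n-\varepsilon)$-approximation.*

*(b) When $n$ is part of the input, the buyer preselection problem has no polynomial-time approximation within $n^{1-\varepsilon}$ or within $m^{1/2-\varepsilon}$.*

*Proof.* (a) Given a 3SAT formula, let $U$ contain a separate copy of all literal occurrences for each pair $i<i'$ of buyers. In that copy:

- buyer $i$ has one group per variable, whose two options are all its positive occurrences and all its negative occurrences;
- buyer $i'$ has one group per clause, whose options are the single occurrences in that clause.

These two buyers have disjoint choices in the copy exactly when the formula is satisfiable, with buyer $i$ taking the false literals. Hence $\alpha=n$ if the formula is satisfiable, and $\alpha=1$ otherwise.

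Apply Lemma 10 with the least multiple $q$ of $n$ that is at least $\max\{|U|,4n,5n^2/\varepsilon\}$. If the formula is satisfiable, an outcome admitting everyone has revenue $nk$. Otherwise, every preselected outcome has welfare at most $k+5q\le(1+\varepsilon/n)k$. The ratio between these values exceeds $n-\varepsilon$.

(b) Given a graph on $n$ vertices, let $U$ be its edge set. Let the only core of buyer $i$ be the set of edges at vertex $i$. Then $\alpha$ is the independence number. Apply Lemma 10 with $q=4n$, so that $m=16n^2$ and $k=16n$. The optimum of either objective lies between $\alpha k$ and $4\alpha k$. Both claims follow because, for every $\varepsilon'>0$, approximating the independence number within $n^{1-\varepsilon'}$ is NP-hard (Zuckerman, 2007). ∎

## 5. The Multi-Copy Case

Suppose now that each item has $B$ copies, all sold at the same price, and that each buyer takes at most one copy of each item. In the definitions of $\mathsf{OPT}$ and $\mathsf{PRE}$, an item may then belong to $B$ bundles. The number of buyers is unrestricted. Put $\lambda=m^{1/(B+1)}$.

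**Theorem 12.** *For all $B$ and $m$, some market with submodular buyers has loss $\Omega(\lambda/\min\{B,\log^2(2\lambda)\})$. The bound $\Omega(\lambda/B)$ holds with identical buyers. The implied constants are absolute.*

*Proof.* We first give a construction that depends on integers $q,H,\Delta$ with $H\ge B+1$, $q\ge2\Delta$ and $q^H\le m$. Worthless items do not affect the loss, so we use only the $q^H$ leaves of the tree of Section 3.1, with $q^H$ in place of $m$ in (2). Let
$$n=B\lfloor q/(2\Delta)\rfloor,\qquad \ell=k=2\Delta q^{H-1}.$$
Suppose that the sets of levels $L_1,\dots,L_n$ have size at most $\Delta$ and satisfy the following condition.

> $(\ast)$ Among any $2B$ buyers there are $B+1$ whose sets $L_i$ have distinct representatives.

Give buyer $i$ the valuation (2) defined by the $L_i$-thin sets with scores $|Q|$. There are $n/B$ disjoint bundles of size $k$, so $\mathsf{OPT}\ge nk$. Consider a preselected outcome.

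*There are at most $2B-1$ medium bundles.* Choose a medium bundle $X$ with $\max X$ as large as possible, and let $j$ be another item of $X$. At most $B$ bundles contain $\max X$. By Lemma 6, all remaining medium bundles contain $j$, so there are at most $B-1$ of them.

*There are at most $4B-1$ large bundles.* Suppose there are at least $4B$. At most $B$ of them contain all of $Z$. By Lemma 4(a), each of the others contains at least $\ell/2$ items of $Z$. Counting copies gives $|Z|\ge\ell$. Fewer than $2B$ bundles can contain more than half of $Z$. So at least $2B$ large bundles miss at least $\ell/2$ items of $Z$, and they contain anchors by Lemma 4(b). By $(\ast)$ and Lemma 3(b), some item lies in $B+1$ bundles, a contradiction.

Since $n\le Bq\le q^B\le k$, the welfare is at most $(6B-2)k+2n\le6Bk$. The loss is therefore at least $\lfloor q/(2\Delta)\rfloor/6=\Omega(q/\Delta)$. If $q<2\Delta$, this last bound is trivial. It remains to choose the parameters.

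For identical buyers, take $q=\lfloor\lambda\rfloor$, $H=\Delta=B+1$, and $L_i=\{1,\dots,H\}$. This gives loss $\Omega(\lambda/B)$.

For the other bound we may assume $\lambda\ge2$. Put $\tau=\log_2\lambda$ and
$$q=\lfloor\lambda/2\rfloor,\qquad H=B+\lceil B/\tau\rceil,\qquad\Delta=1+\lceil\tau(\tau+2)\rceil.$$
We have $q\le\lambda^{1-1/\tau}$ and $H\le(B+1)(1+1/\tau)$, so $q^H\le m$. Also $H/B\ge1+1/\tau\ge2^{1/\tau}$, so $(H/B)^{\Delta-1}\ge4\lambda\ge8q$.

Form each $L_i$ from $\Delta$ independent uniformly random levels. If $(\ast)$ fails, König's theorem gives a vertex cover of size at most $B$ in the incidence graph between some $2B$ buyers and the levels. Then some $B$ buyers have all their levels inside one set of $B$ levels. The probability of this is at most
$$\binom nB\binom HB\Big(\frac BH\Big)^{\Delta B}\le\Big(e^2q\,(B/H)^{\Delta-1}\Big)^B\le(e^2/8)^B<1.$$
So suitable sets exist, and the loss is $\Omega(\lambda/\log^2(2\lambda))$. ∎

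**Theorem 13.** *With $B$ copies of each item and arbitrary valuations, the loss is at most $12\lambda$.*

*Proof.* Let $x$ solve (4) with $r=0$ and $c=B$. Its value is at least $\mathsf{OPT}$. Call a bundle *long* if it has more than $\lambda^B=m/\lambda$ items, and *short* otherwise.

Let $\mu_i\le1$ be the mass of buyer $i$ on long bundles, so that $\sum_i\mu_i\le B\lambda$. Let $V_i$ be her largest value for a bundle in her support, or 0 if it is empty. Any $B$ buyers can be served together, so the sum of the $B$ largest $V_i$ is at most $\mathsf{PRE}$. The numbers $\mu_i/\lambda$ lie in $[0,1]$ and sum to at most $B$. Hence long bundles contribute at most $\sum_i\mu_iV_i\le\lambda\,\mathsf{PRE}$.

Next, let each buyer $i$ independently draw at most one short bundle, choosing $S$ with probability $x_{i,S}/(2e\lambda)$. Discard her bundle if one of its items is drawn by at least $B$ other buyers. For a fixed item, this has probability at most
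$$\frac1{B!}\Big(\frac B{2e\lambda}\Big)^B\le(2\lambda)^{-B}.$$
By a union bound, each drawn bundle survives with probability at least $1/2$. The survivors form a preselected outcome, so short bundles contribute at most $4e\lambda\,\mathsf{PRE}$. Finally, $1+4e<12$. ∎

Thus, for submodular and for arbitrary buyers alike, the worst-case loss is $\Theta(m^{1/(B+1)})$ for fixed $B$. It is bounded by a constant if and only if $B=\Omega(\log m)$.

## 6. Markets with a Purchase Limit

We return to unit supply and let the seller also announce a limit $s\le m$. Each admitted buyer must receive a bundle of maximum utility among those with at most $s$ items. The loss is measured with the best limit, against the same unconstrained $\mathsf{OPT}$.

**Theorem 14.** *Even with a purchase limit, there are markets of loss $\Omega(m^{1/3})$ in which all buyers share one coverage valuation.*

*Proof.* By adding worthless items, it suffices to treat the case where $m$ is a power of 64. Let $n=m^{1/3}$ and $k=n^2$.

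For each power of two $q$ with $n\le q\le\sqrt m$, partition the items into $m/q^2$ blocks, each made of $q$ rows of length $q$. The thin subsets of single blocks, with scores $|Q|$, form a score system of order $4q$. Let $z_q$ be its function.

A bundle has *class $q<\sqrt m$* if its size lies in $[4q,8q)$, and *class $\sqrt m$* if its size is at least $4\sqrt m$. Let $\zeta(S)=z_q(S)$ if $S$ has class $q$, and let $\zeta(S)=0$ if $|S|<4n$. Give all $n$ buyers the valuation
$$v(S)=k\big(1-(1-1/k)^{|S|}\big)+\delta\zeta(S).$$

By Möbius inversion, the functions $\mathbf 1[S\cap T\neq\emptyset]$ with $T\ne\emptyset$ form a basis of the set functions vanishing at $\emptyset$. In this basis, the first term of $v$ has the strictly positive coefficients $k^{1-|T|}(1-1/k)^{m-|T|}$. So for small enough $\delta>0$, the function $v$ is a coverage valuation with $v(S)\le\min\{|S|,k\}+1$. Giving $k$ items to each buyer shows that $\mathsf{OPT}\ge nk/2$.

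Under any limit, an assigned bundle of class $q$ is size-optimal for $z_q$. If there are at least two such bundles, each contains an anchor by Lemma 4(c). An anchor has positive weight under (1) and is a thin set of maximum weight in its block. By Lemma 3(b), disjoint anchors lie in different blocks. So at most $m/q^2$ bundles have class $q$.

Summing over the bundles of fewer than $4n$ items, the classes $q<\sqrt m$, and the last class, the welfare is at most
$$4n^2+\sum_q\frac m{q^2}\,8q+k+n\le4k+16k+k+k=22k.$$
The loss is at least $n/44$. ∎

**Theorem 15.** *With a purchase limit, every market with subadditive buyers has loss at most $3\lceil m^{1/3}\rceil$.*

*Proof.* Let $s=\lceil m^{1/3}\rceil$. Let $(O_i)$ be an optimal allocation, and let $W$ be the best welfare attainable with preselection and a limit. At most $s$ buyers have $|O_i|>s^2$. Each of them can be admitted alone, at zero prices and with limit $m$. Together they therefore contribute at most $sW$ to $\mathsf{OPT}$.

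Let $A$ be the contribution of the other buyers. Consider (4) with $r=0$ and $c=1/s$, restricted to bundles of at most $s$ items. Split each remaining $O_i$ into at most $s$ parts of size at most $s$, and give each part mass $1/s$. This solution is feasible, and by subadditivity its value is at least $A/s$.

By complementary slackness, the bundles in the support of an optimal solution are demanded under limit $s$ at the dual prices. Scan the support by nonincreasing value, accepting each pair that shares no buyer or item with an accepted pair. Every pair in the support shares a buyer or an item with an accepted pair of at least its value. The pairs that do so with a given accepted pair have total mass at most $1+s\cdot(1/s)=2$. Hence $W\ge A/(2s)$, and $\mathsf{OPT}\le3sW$. ∎

## 7. Final Remarks and Future Work

Excluding buyers helps when the obstruction to item pricing comes from a few particular customers. Theorem 7 shows that the obstruction can instead be present between every two customers, even when they are identical and have no complementarities.

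Our lower bounds concern exact envy-freeness. In the market of Theorem 7, unit prices support welfare at least $nk$ if each buyer tolerates an additive utility shortfall of $2/m$.

Three questions remain. For coverage valuations without a purchase limit, Theorem 14 and Corollary 9 place the worst-case loss between $\Omega(m^{1/3})$ and $O(\sqrt m)$. For budget-additive valuations, our constructions do not decide whether preselection gives a constant loss. For $B$ growing more slowly than $\log m$, Theorems 12 and 13 differ by a factor of $O(\min\{B,\log^2(2\lambda)\})$.
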